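# The range of radii for consistent estimation of correlation dimension under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary sequence in $\mathbb R^d$, with the Euclidean or max metric, whose strong mixing coefficients are at most $a_k$. We show that the empirical correlation integral is ratio consistent, uniformly over the radii with $C(r)\ge p_n$, if $\sum_{k<n\sqrt{p_n}}a_k=o(np_n)$. Nothing is assumed about the marginal law. For every rate $a_k\downarrow0$ with $a_1>0$, and $p_n\to0$, this condition is also necessary for the conclusion to hold throughout the class. We then treat dynamical systems that have a correlation dimension and can be approximated at each resolution by strongly mixing sequences. Any known bound on the mixing of the approximations, however slow, yields a strongly consistent least squares estimator of the dimension. In contrast, no estimator is consistent for all weak Bernoulli systems. For polynomial rates, with constants growing subpolynomially in the resolution, we find the optimal exponent for the radii as a function of the rate and the Theiler window.

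## 1. Introduction

Let $T$ preserve a probability measure $\mu$ on $(\Omega,\mathscr F)$, let $f:\Omega\to\mathbb R^d$ be measurable, and put $X_i=f\circ T^i$. When $\Omega\subseteq\mathbb R^d$ and $f$ is the identity, $X$ is the orbit itself. Every stationary sequence in $\mathbb R^d$ arises from some $T$ and $f$. Throughout, $\rho$ is the Euclidean or the max metric. The *correlation integral* and the *correlation dimension* [16] are

$$C(r)=(\mu\times\mu)\{(\omega,\omega'):\rho(f(\omega),f(\omega'))\le r\},\qquad \nu=\lim_{r\downarrow0}\frac{\log C(r)}{\log r},$$

the latter when the limit exists. For an integer $w\ge1$, the *Theiler window* [20], let $N_{n,w}(r)$ count the pairs $0\le i<j<n$ with $j-i\ge w$ and $\rho(X_i,X_j)\le r$. Put

$$C_{n,w}(r)=\frac{N_{n,w}(r)}{D_{n,w}},\qquad D_{n,w}=\tfrac12(n-w)(n-w+1).$$

The usual empirical correlation integral is $C_n=C_{n,1}$.

The least squares procedure regresses $\log C_n(r)$ on $\log r$. At fixed radii it is in general asymptotically biased [8], so the radii must shrink with $n$. The basic question is how fast they may shrink while

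$$C_n(r_n)/C(r_n)\to1. \tag{1}$$

Since the count is an integer, $C(r_n)$ cannot be of smaller order than $n^{-2}$; compare [13].

Serinko [19], building on Denker and Keller [12], proved (1) in measure for systems with a weak Bernoulli generator. He assumed a mixing rate faster than summable and two approximation conditions. His radii are no smaller than $n^{-1/(2(\nu+\varepsilon))}$. He deduced that the least squares estimator is consistent in measure.

Later work includes limit theorems for fixed kernels under mixing and continuity conditions [4, 11], a variance bound for smoothed sums [6], and limit theorems for close pairs in $m$-dependent sequences [17]. For independent data, a ratio of logarithms is strongly consistent for $\nu$ down to radii of about $n^{-1/\nu}$ [7]. The closest result is that of Baker and Todd [2]. They prove (1) almost surely at radii $n^{-\gamma/\nu}$, $\gamma<2$, for exponentially mixing interval maps. They require conditions on early returns, on the Frostman dimension and on the scaling of $C$. They also show that polynomial mixing need not suffice.

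This paper gives three kinds of results, valid in every dimension.

First, the admissible radii are determined for every mixing rate. Suppose that $X$ has strong mixing coefficients at most $a_k$. Then (1) holds in probability, uniformly over $C(r)\ge p_n$, provided that

$$\sum_{0\le k<n\sqrt{p_n}}a_k=o(np_n). \tag{2}$$

No regularity of the marginal law is needed. If $a_k\downarrow 0$, $a_1>0$ and $p_n\to0$, then (2) is also necessary for this to hold for all such sequences, even absolutely regular ones with uniform marginal (Theorem 2). Sufficiency comes from a finite-sample inequality (Theorem 1), which also yields Theorem 1 of [19] under fewer hypotheses (Corollary 1).

Second, an orbit of a map is not itself strongly mixing, so we consider systems whose approximations at resolution $\delta$ mix at rate $\delta^{-o(1)}k^{-\kappa}$, for any $\kappa>0$. With a window $w\ge n^b$, put

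$$\gamma^*(\kappa,b)=\min\Big\{\frac{2\kappa}{1+\kappa},\ 1+b(\kappa-1)_+\Big\}. \tag{3}$$

If $C$ is Hölder continuous and $\gamma<\gamma^*$, then $C_{n,w}(r)/C(r)\to1$ almost surely, uniformly over $C(r)\ge n^{-\gamma}$ (Theorem 3). The corresponding exponent in [19] is at most $1/2$. The value (3) cannot be increased, and its first term limits every estimator of $C(r_n)$ (Section 5). If $\nu>0$ exists, the least squares estimator is strongly consistent on this range without the Hölder condition, and the radius can be chosen from the data (Theorem 4).

Third, we settle whether a mixing rate is needed at all. Any known bound on the mixing of the approximations, however slow, gives a strongly consistent least squares estimator whenever $\nu$ exists. But no estimator of $\nu$ is consistent for all systems with a weak Bernoulli generator (Theorem 5).

Two limitations should be noted. The polynomial error rates in Theorems 3 and 4 have small exponents, and we do not claim that they improve the rate in Theorem 3 of [19] on its range. Also, our mixing hypothesis and that of [2] are not formally comparable.

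The main difficulty is that strong mixing provides no coupling with independent blocks, and it controls only kernels of a special form. We trap the indicator of $\rho(x,y)\le r$ between two inner products of sparse vectors, with an error that is small *relative to* $C(r)$. The construction adapts the cuttings of discrete geometry [18], as used for semialgebraic regularity in [14].

Section 2 collects background, and Section 3 contains the assumptions and preliminary estimates. The main results are proved in Section 4. Examples are given in Section 5.

## 2. Background

**2.1. Mixing coefficients.** For a stationary sequence $Y$, let $\alpha_k(Y)$ be the supremum of $|P(E\cap F)-P(E)P(F)|$ over $m\ge0$, $E\in\sigma(Y_i:i\le m)$ and $F\in\sigma(Y_i:i\ge m+k)$. Let $\beta_k(Y)$ be the supremum over $m$ of the total variation distance between the joint law of these two blocks and the product of their laws. Then $\alpha_k\le\beta_k\le1$. A finite partition is *weak Bernoulli* if its itinerary satisfies $\beta_k\to0$. A *rate* is a nonincreasing sequence $a_k\ge0$ with $a_0=1$.

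We use the following inequality of Dehling and Philipp [10]. Let $\xi,\eta$ be bounded random elements of a separable Hilbert space, measurable with respect to two σ-fields whose strong mixing coefficient is $\alpha$. Then

$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le10\,\alpha\,\|\xi\|_\infty\|\eta\|_\infty. \tag{4}$$

**2.2. Approximating sequences.** An *envelope* is a family of rates $a_k(\delta)$, $0<\delta<1$, each tending to $0$ as $k\to\infty$. We say that $X$ *has this envelope* if for each $\delta$ there is a sequence $Y^\delta$ in $\mathbb R^d$, jointly stationary with $X$, such that

$$P\{\rho(X_0,Y^\delta_0)>\delta\}\le\delta,\qquad \alpha_k(Y^\delta)\le a_k(\delta).$$

Every system with a weak Bernoulli generator has an envelope, because $X_0$ is a limit in measure of functions of finitely many labels. A superscript $Y$ marks quantities computed from $Y$. For $Y=Y^\delta$,

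$$C(r-2\delta)-2\delta\le C^Y(r)\le C(r+2\delta)+2\delta. \tag{5}$$

**2.3. Cubes.** The following discretization is standard; see, for example, [3]. Let $P$ be a Borel probability measure on $\mathbb R^d$ with correlation integral $C$. Tile $\mathbb R^d$ by half-open cubes $Q$ of side $r/d$. Let $Q^*$ be the union of the cubes at distance at most $2r$ from $Q$. Their number $c_d$ depends only on $d$ and the metric. By the Cauchy–Schwarz inequality,

$$\sum_QP(Q)^2\le C(r)\le C(2r)\le\sum_QP(Q)P(Q^*)\le c_d\sum_QP(Q)^2,\qquad \sum_QP(Q^*)^2\le c_d^2\,C(r). \tag{6}$$

In particular $C(2r)\le c_dC(r)$. Restricting the first sum to the cubes that meet a bounded set of positive measure shows that $C(r)\ge cr^d$ for $r\le1$, with $c=c(P)>0$.

## 3. Preliminary results

The results on dynamical systems use the following assumptions.

**Assumption 1.** $X$ has an envelope $a_k(\delta)$.

**Assumption 2.** There is $\kappa>0$ such that, for every $\eta>0$, $a_k(\delta)\le L_\eta\delta^{-\eta}k^{-\kappa}$ for all $k\ge1$ and $0<\delta<1$.

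**Assumption 3.** $C$ is Hölder continuous on $\mathbb R$.

Assumptions 1 and 2 hold if $\alpha_k(X)=O(k^{-\kappa})$. They also hold if an itinerary has $\alpha_k=O(k^{-\kappa})$ and functions of its first $l$ labels approximate $X_0$ with mean error decaying faster than every power of $l$. Indeed, one may take $l=O(\delta^{-\eta})$, and the approximating sequence has coefficients at most $\alpha_{k-l}$ for $k>l$.

Assumption 3 is automatic when $d=1$ and $\nu>0$. To see this, tile the line by intervals of length $\delta$. The Cauchy–Schwarz inequality gives $C(r+\delta)-C(r)\le6C(\delta)$. The same argument applies to the max metric when every coordinate has positive correlation dimension.

Fix $0<\varepsilon<1$. In this section and in the proof of Theorem 1, $K$ denotes a quantity $(2/\varepsilon)^B$, where $B$ depends only on $d$ and may change from line to line.

**Lemma 1.** *Let $P$ be any Borel probability measure on $\mathbb R^d$, let $r>0$, and put $p=C(r)$. There are Borel maps $u,v^-,v^+:\mathbb R^d\to\ell^2$, with coordinates in $\{0,1\}$, such that for all $x,y$,*

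$$\langle u(x),v^-(y)\rangle\le 1\{\rho(x,y)\le r\}\le\langle u(x),v^+(y)\rangle. \tag{7}$$

*Writing $m_z=\int z\,dP$, they satisfy*

$$\langle m_u,m_{v^+}-m_{v^-}\rangle\le\varepsilon p/4,\qquad \sup_x\|z(x)\|\le K,\qquad\|m_z\|\le K\sqrt p\qquad(z=u,v^\pm). \tag{8}$$

**Proof.** Lift $x$ to $\chi(x)=(x,|x|^2)\in\mathbb R^{d+1}$. For either metric, $\rho(x,y)\le r$ is a conjunction of at most $2d$ inequalities $\ell_{y,t}(\chi(x))\le0$. Here $\ell_{y,t}$ is a nonconstant affine function whose coefficients are polynomials in $y$ of degree at most two.

For a relatively open simplex $\Delta\subset\mathbb R^{d+1}$, let $G(\Delta)$ be the set of $y$ for which some $\ell_{y,t}$ is positive at one vertex of $\Delta$ and negative at another. Then $y\notin G(\Delta)$ exactly when every $\ell_{y,t}$ has constant sign on $\Delta$, zero being counted as a sign. Each $G(\Delta)$ is a Boolean combination of boundedly many quadratic inequalities. Hence these sets form a class whose VC dimension is bounded in terms of $d$ [18, Section 10.3].

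The $\varepsilon$-net theorem [18, Theorem 10.2.4] states that, for a class of VC dimension $V$, a probability measure and $t\le1/2$, some set of $O(Vt^{-1}\log(1/t))$ points meets every member of measure greater than $t$. Apply it to $P(\cdot\mid Q^*)$, for a cube $Q$ of Section 2.3. We obtain a set $F$ of at most $K$ points that meets every $G(\Delta)$ with

$$P(G(\Delta)\cap Q^*)>\varepsilon P(Q^*)/(4c_d). \tag{9}$$

If $P(Q^*)=0$, take $F$ empty.

Cut a closed box containing $\chi(Q)$ by the hyperplanes $\ell_{y,t}=0$, $y\in F$, and take the barycentric subdivision. The number of resulting relatively open simplices is polynomial in $|F|$, hence at most $K$. Each such simplex $\Delta$ has $F\cap G(\Delta)=\varnothing$, so (9) fails for it.

The nonempty sets $R=Q\cap\chi^{-1}(\Delta)$, over all $Q$ and $\Delta$, partition $\mathbb R^d$ and index our coordinates. Choose $x_R\in R$ and define

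$$u_R=1_R,\qquad v_R^-(y)=1\{y\in Q^*\setminus G(\Delta),\ \rho(x_R,y)\le r\},\qquad v_R^+=v_R^-+1_{Q^*\cap G(\Delta)}.$$

For $x\in R$, the indicator in (7) vanishes if $y\notin Q^*$, and it does not depend on $x$ if $y\notin G(\Delta)$. This proves (7).

Since (9) fails, the inner product in (8) is at most $\varepsilon(4c_d)^{-1}\sum_QP(Q)P(Q^*)\le\varepsilon p/4$. Each point lies in $c_d$ of the sets $Q^*$, which bounds $\|z(x)\|$. Finally, $\|m_z\|^2\le K\sum_QP(Q^*)^2\le Kp$ by (6). □

For a rate $(a_k)$ and $0<p\le1$, define

$$\Phi_n(p)=\frac1{np}\sum_{0\le k<n\sqrt p}a_k,\qquad \Psi_{n,w}(p)=\frac1{np}\Big(\sum_{k=0}^{n-1}\min\{a_k,\sqrt p\}+\sum_{k=w}^{n-1}a_k\Big),$$

and $\Theta_{n,w}(p)=\min\{\Phi_n(p),\Psi_{n,w}(p)\}$.

For the rest of this section, $X$ is stationary with $\alpha_k(X)\le a_k$. The radius $r$ is fixed, $p=C(r)$, and the arguments of $\Phi,\Psi,\Theta$ are suppressed. The first part of the next lemma uses the usual martingale blocking for Hilbert space valued sums; compare [9].

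**Lemma 2.** *Let $z$ be one of the maps of Lemma 1. Let $I\subseteq[0,n)$ be an interval of at least $n/(2M)$ integers, and let $U=|I|^{-1}\sum_{i\in I}(z(X_i)-m_z)$. Then, for $0<\theta\le1$,*

$$P\{\|U\|>\theta\sqrt p\}\le KM\theta^{-2}\Phi. \tag{10}$$

*Moreover, with $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm,*

$$\|E[U\otimes U]\|_{\rm HS}\le KMp\,\Psi,\qquad E\|U\|^2\le KM\sqrt p\,\Psi. \tag{11}$$

**Proof.** Put $z_i=z(X_i)$, $\xi_i=z_i-m_z$ and $q=\lceil n\sqrt p\rceil$. Cut $I$ into consecutive pieces of length $q$, the last possibly shorter. Let $W_t$ be the sum of the $\xi_i$ over piece $t$. Let $\mathscr G_t$ be generated by the observations up to the end of that piece, and be trivial for $t\le0$. Set $W_t'=E[W_t\mid\mathscr G_{t-2}]$.

Apply (4) to $\xi_i$ and the unit vector in the direction of $E[\xi_i\mid\mathscr G_{t-2}]$. This gives $\sum_tE\|W_t'\|\le K|I|a_q$. The variables $W_t-W'_t$ with $t$ of a given parity are orthogonal. Hence, by (4) again,

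$$E\Big\|\sum_t(W_t-W_t')\Big\|^2\le2\sum_tE\|W_t\|^2\le K|I|\sum_{k<q}a_k.$$

The inequalities of Markov and Chebyshev bound the left side of (10) by $Ka_q/(\theta\sqrt p)+KM\theta^{-2}\Phi$. Since $a_q\le q^{-1}\sum_{k<q}a_k\le\sqrt p\,\Phi$, (10) follows.

Let $\Gamma_k=E[\xi_0\otimes\xi_k]$. Testing against an operator of Hilbert–Schmidt norm one and using (4) gives $\|\Gamma_k\|_{\rm HS}\le Ka_k$. For a second bound, let primes denote an independent copy of the sequence. All coordinates are nonnegative, so

$$\|E[z_0\otimes z_k]\|_{\rm HS}^2=E\big[\langle z_0,z_0'\rangle\langle z_k,z_k'\rangle\big]\le K\,E\langle z_0,z_0'\rangle\le Kp.$$

Also $\|m_z\otimes m_z\|_{\rm HS}\le Kp$. Thus $\|\Gamma_k\|_{\rm HS}\le K\min\{a_k,\sqrt p\}$, and summing over lags gives the first bound in (11). The second follows from $E\|U\|^2\le KMn^{-1}\sum_{k<n}a_k$ and $a_k\sqrt p\le\min\{a_k,\sqrt p\}$. □

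**Proposition 1.** *For $1\le w\le n/2$,*

$$P\Big\{\max_{w\le w'\le n/2}\Big|\frac{C_{n,w'}(r)}{C(r)}-1\Big|>\varepsilon\Big\}\le K\,\Theta^{1/4}.$$

**Proof.** Let $M=\lceil\Theta^{-1/4}\rceil$. Since $\Theta\ge1/n$, we have $M\le n$. The claim is trivial unless $\Theta$ is small, so we may assume $M\ge8/\varepsilon$ and $2M\Theta<1$.

Divide $[0,n)$ into $M$ consecutive blocks with lengths in $[n/(2M),2n/M]$. Two blocks are *distant* if they are neither equal nor adjacent. Call a pair of blocks $(I,J)$ *accurate* if the proportion of $(i,j)\in I\times J$ with $\rho(X_i,X_j)\le r$ lies within $\varepsilon p$ of $p$. Let $Z$ count the pairs with $j-i\ge w$ and $\rho(X_i,X_j)\le r$ whose indices lie in equal or adjacent blocks.

Suppose that

$$\text{all distant pairs of blocks are accurate, and } Z\le\varepsilon n^2p. \tag{12}$$

Fix $w'\in[w,n/2]$. At most $4n^2/M$ pairs $i<j$ lie in equal or adjacent blocks. A pair of blocks containing lags on both sides of $w'$ contains only lags within $4n/M$ of $w'$. Such block pairs therefore account for at most $9n^2/M$ pairs of indices. It follows that

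$$|N_{n,w'}(r)-pD_{n,w'}|\le4\varepsilon n^2p\le32\varepsilon pD_{n,w'}.$$

After rescaling $\varepsilon$, it suffices to show that (12) fails with probability at most $K\Theta^{1/4}$.

Let $U$ be the centered average of $u$ over $I$, and $V$ the centered average of $v=v^\pm$ over $J$. By Lemma 1, $(I,J)$ is accurate if, for both signs,

$$|\langle U,m_v\rangle|,\quad|\langle m_u,V\rangle|,\quad|\langle U,V\rangle|\ \le\ \varepsilon p/4. \tag{13}$$

*Case $\Theta=\Phi$.* Condition (13) holds when $\|U\|,\|V\|\le\sqrt p/K$ for a suitable $K$. By (10), all pairs of blocks, including equal and adjacent ones, are accurate outside an event of probability $KM^2\Phi$. Then $Z\le8n^2p/M\le\varepsilon n^2p$, and (12) holds.

*Case $\Theta=\Psi$.* Let $I,J$ be distant. By (8) and (11), the first two terms in (13) have second moments at most $KMp^2\Psi$.

The blocks are separated by at least $g=\lceil n/(2M)\rceil$. From $g\min\{a_g,\sqrt p\}\le np\Psi$ we get $\min\{a_g,\sqrt p\}\le2Mp\Psi<\sqrt p$. Hence $a_g\le2Mp\Psi$.

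Let $\tilde U=U1\{\|U\|^2\le\sqrt p\}$, and define $\tilde V$ likewise. By (11), the truncations change $U$ or $V$ with probability at most $KM\Psi$. Apply (4) to $\tilde U\otimes\tilde U$ and $\tilde V\otimes\tilde V$, whose norms are at most $\sqrt p$. Truncation decreases the positive operators $E[U\otimes U]$ and $E[V\otimes V]$, so

$$E\langle\tilde U,\tilde V\rangle^2\le\|E[U\otimes U]\|_{\rm HS}\|E[V\otimes V]\|_{\rm HS}+10a_gp\le KMp^2\Psi.$$

Thus (13) fails for some distant pair with probability at most $KM^3\Psi$.

Finally, (4), (7) and (8) give $P\{\rho(X_0,X_k)\le r\}\le2p+Ka_k$. Therefore $EZ\le8n^2p/M+Kn^2p\Psi$. Altogether, (12) fails with probability at most $K(M^3\Psi+1/M)\le K\Psi^{1/4}$. □

## 4. The main results

All suprema over $r$ are restricted to $r>0$.

**Theorem 1.** *There is $B=B(d)$ with the following property. Let $X$ be stationary in $\mathbb R^d$ with $\alpha_k(X)\le a_k$ for a rate $(a_k)$. For $0<\varepsilon<1$, $0<p\le1$ and $1\le w\le n/2$,*

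$$P\Big\{\sup_{r:\,C(r)\ge p}\ \max_{w\le w'\le n/2}\Big|\frac{C_{n,w'}(r)}{C(r)}-1\Big|>\varepsilon\Big\}\le(2/\varepsilon)^B\,\Theta_{n,w}(p)^{1/4}.$$

**Proof.** For $p'\ge p$ we have $\Theta_{n,w}(p')\le2(p/p')^{1/2}\Theta_{n,w}(p)$. For $\Psi$ this is immediate. For $\Phi$ it holds because the averages of $(a_k)$ are nonincreasing.

For $j\ge0$, let $\mathcal R_j$ be the interval of radii with $(1+\varepsilon)^jp\le C(r)<(1+\varepsilon)^{j+1}p$. Apply Proposition 1 at the endpoints of a compact subinterval of $\mathcal R_j$. By monotonicity in $r$, the relative error is at most $3\varepsilon$ on the whole subinterval, outside an event of probability $K(1+\varepsilon)^{-j/8}\Theta_{n,w}(p)^{1/4}$. Exhausting $\mathcal R_j$ by increasing compact subintervals gives the same bound on $\mathcal R_j$. Sum over $j$ and rescale $\varepsilon$. □

For $C_n$, the quantity $\Phi_n$ gives the exact answer at every rate.

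**Theorem 2.** *Let $(a_k)$ be a rate with $a_1>0$ and $a_k\to0$. Let $0<p_n\le1$ with $p_n\to0$. The following are equivalent.*

1. *Condition (2) holds.*
2. *For every $d$ and every stationary $X$ in $\mathbb R^d$ with $\alpha_k(X)\le a_k$, we have $\sup_{C(r)\ge p_n}|C_n(r)/C(r)-1|\to0$ in probability.*
3. *The same convergence holds for every stationary $X$ with uniform marginal on $[0,1]$ and $\beta_k(X)\le a_k$.*

For summable rates, (2) reads $np_n\to\infty$. For $a_k\asymp k^{-\kappa}$ with $\kappa<1$, it reads $n^{2\kappa/(1+\kappa)}p_n\to\infty$. For $a_k\asymp1/\log k$, it reads $(\log n)^2p_n\to\infty$.

**Proof.** Theorem 1 shows that statement 1 implies statement 2, which contains statement 3. Suppose that (2) fails. Then, along a subsequence $n_j$, we have $\sum_{k<q_j}a_k\ge cn_jp_{n_j}$ for some $c>0$, where $q_j=\lceil n_j\sqrt{p_{n_j}}\rceil$.

Suppose first that $q_j$ is bounded along a further subsequence. Take $X$ independent and uniform. For a large fixed integer $H$, choose $r$ with $\binom n2C(r)=H+\frac12$. Then $C(r)\ge p_n$, and the relative error is at least $1/(2H+1)$. So we may assume that $2\le q_1<q_2<\cdots$ and $a_{q_{j+1}}\le a_{q_j}/2$.

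*The sequence.* For $t\in\mathbb Z$, take independent lengths $L_t\ge1$ with a common law of finite mean, and independent uniform variables $U_t$. Say that $t$ *covers* $i$ if $t\le i<t+L_t$. Let $X_i=U_t$, where $t$ is the earliest index covering $i$. This sequence is stationary with uniform marginal.

Resample all $(L_t,U_t)$ with $t\le0$. This leaves $(X_i)_{i\ge k}$ unchanged unless some $t\le0$ covers $k$ in one of the two versions. Hence

$$\beta_k(X)\le2E(L_0-k)_+. \tag{14}$$

Call $t$ *free* if no earlier index covers it. In that case $X_i=U_t$ for $t\le i<t+L_t$. Being free is independent of $L_t$, and it has probability at least $1/2$ when $E(L_0-1)\le1/2$.

Assume this bound. For bounded $g\ge0$, let $Z'=\sum_{0\le t<n/2}g(L_t)$, and let $Z''$ be the same sum over free $t$. Then $EZ''\ge EZ'/2$ and $E(Z'')^2\le(EZ')^2+\|g\|_\infty EZ'$. The Paley–Zygmund inequality gives

$$P\{Z''\ge EZ'/4\}\ge\frac{EZ'}{16(EZ'+\|g\|_\infty)}. \tag{15}$$

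*The lengths.* For $l\ge2$, set

$$P\{L_0=l\}=\frac{\lambda_l}{6l},\qquad\lambda_l=a_{l-1}-a_l+\sum_ja_{q_j}1\{l=q_j\},$$

and put the remaining mass at $1$. Since $\sum_{l>k}\lambda_l\le3a_k$, we have $2E(L_0-k)_+\le a_k$ for $k\ge1$. Thus $\beta_k(X)\le a_k$, and (15) applies.

Write $n=n_j$, $p=p_n$, $q=q_j$, and take $g(l)=\binom l21\{l\le q\}$. Summation by parts gives

$$Eg(L_0)\ge\frac1{12}\sum_{k=1}^{q-1}a_k\ge\frac{a_1}{24}\sum_{k<q}a_k.$$

Hence $EZ'\ge c'n^2p$ for some $c'>0$, while $\|g\|_\infty\le4n^2p$.

Let $Z$ count the pairs $0\le i<i'<n$ that use the same $U_t$. For large $j$ we have $q\le n/2$, so $Z\ge Z''$. By (15), the event $\{Z\ge c'n^2p/4\}$ has probability bounded away from zero.

*The count.* Choose $r$ with $C(r)=2r-r^2=p$, and condition on the lengths. If $U_t$ is used $m_t$ times, then

$$N_{n,1}(r)=Z+\sum_{t<t'}m_tm_{t'}1\{|U_t-U_{t'}|\le r\},\qquad\sum_tm_t^2=n+2Z.$$

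The conditional mean is $p\binom n2+(1-p)Z$. Two indicators sharing one index have covariance at most $2r^3\le2p^3$. So the conditional variance is at most $p(n+2Z)^2+2p^3n^4$.

On $\{Z\ge c'n^2p/4\}$ this variance is uniformly $o(Z^2)$, since $p\to0$ and $n^2p\to\infty$. By Chebyshev's inequality, $C_n(r)/C(r)\ge1+c'/4$ with probability bounded away from zero. Thus statement 3 fails. □

We next return to the setting of [19]. Let $X_i^{(l)}$ be the conditional expectation of $X_i$, assumed integrable, given the labels at times $i,\dots,i+l$. Let $\psi_k^{(l)}(r)$ be the probability that exactly one of $\rho(X_0,X_k)\le r$ and $\rho(X_0^{(l)},X_k^{(l)})\le r$ holds.

**Corollary 1.** *Suppose that the labels come from a weak Bernoulli generator with $\sum\beta_k<\infty$. Let $0<\gamma<1$, and suppose there are integers $l_n=o(n^{1-\gamma})$ such that*

$$\sup_r\sum_{k<2n}\psi_k^{(l_n)}(r)=o(n^{1-\gamma}).$$

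*Then (1) holds in measure whenever $\liminf n^\gamma C(r_n)>0$.*

Assumptions 1, 2 and 4 of [19] imply these hypotheses with $\gamma=1/2$, and the radii of [19] satisfy $n^{1/2}C(r_n)\to\infty$. So Theorem 1 of [19] follows, without its Assumption 3.

**Proof.** Let $Y=X^{(l_n)}$, so that $\sum_k\beta_k(Y)=O(l_n+1)$. For $m\in\{n,2n\}$, uniformly in $r$,

$$E|C_m(r)-C_m^Y(r)|=o(n^{-\gamma}),\qquad EC_m^Y(r)-C^Y(r)=o(n^{-\gamma}).$$

Hence $EC_{2n}(r)-EC_n(r)=o(n^{-\gamma})$ uniformly. Lemma 1 and the mean ergodic theorem give $EC_m(r)\to C(r)$ as $m\to\infty$. Telescoping along $n,2n,4n,\dots$ yields $EC_n(r)-C(r)=o(n^{-\gamma})$. Therefore $C^Y(r)-C(r)=o(n^{-\gamma})$ uniformly.

Now apply Theorem 1 to $Y$ with $p=C^Y(r_n)$. Here $\Phi_n(p)=O((l_n+1)n^{\gamma-1})\to0$. □

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $0\le b<1$ and $0<\gamma<\gamma^*(\kappa,b)$. There is $c>0$ such that, for every $A>0$, the following holds almost surely for all large $n$. Whenever $n^b\le w\le n/3$ and $C(r-n^{-A})\ge n^{-\gamma}$,*

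$$(1-n^{-c})\,C(r-n^{-A})\le C_{n,w}(r)\le(1+n^{-c})\,C(r+n^{-A}). \tag{16}$$

*If Assumption 3 also holds, then for some $c>0$,*

$$\max_{n^b\le w\le n/3}\ \sup_{C(r)\ge n^{-\gamma}}\Big|\frac{C_{n,w}(r)}{C(r)}-1\Big|=O(n^{-c})\quad\text{a.s.} \tag{17}$$

**Proof.** Increasing $A$ strengthens the claim, so let $A\ge3$. Put $\delta=n^{-A}/8$, $Y=Y^\delta$, $p=n^{-\gamma}/4$ and $w_0=\lceil n^b/2\rceil$. The sequence $Y$ has the rate $\min\{1,Lk^{-\kappa}\}$, where $1\le L=O(n^{A\eta})$ and $\eta>0$ is arbitrary.

If $\kappa\le1$, then

$$\Phi_n(p)=O\big(Ln^{\gamma(1+\kappa)/2-\kappa}\log n\big).$$

If $\kappa>1$, splitting the first sum in $\Psi$ at $k=p^{-1/(2\kappa)}$ gives

$$\Psi_{n,w_0}(p)=O\big(Ln^{\gamma(1+\kappa)/(2\kappa)-1}+Ln^{\gamma-1-b(\kappa-1)}\big).$$

The displayed exponents of $n$ are negative because $\gamma<\gamma^*$. Taking $\eta$ small, we get $\Theta_{n,w_0}(p)=O(n^{-c_1})$ with $c_1>0$ independent of $A$. Apply Theorem 1 to $Y$ with $\varepsilon=n^{-c_2}$, where $0<c_2<1$ is so small that the failure probability is $O(n^{-c_2})$.

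Outside a further event of probability $n\delta$, we have $\rho(X_i,Y_i)\le\delta$ for all $i<n$. Then

$$C^Y_{n,w}(r-2\delta)\le C_{n,w}(r)\le C^Y_{n,w}(r+2\delta).$$

If $C(r-4\delta)\ge n^{-\gamma}/2$, then $2\delta\le n^{-1}C(r-4\delta)$, and $C^Y(r-2\delta)\ge p$ by (5). So, with probability $1-O(n^{-c_2})$, for all such $r$ and all $w\in[n^b/2,n/2]$,

$$(1-4n^{-c_2})\,C(r-n^{-A}/2)\le C_{n,w}(r)\le(1+4n^{-c_2})\,C(r+n^{-A}/2). \tag{18}$$

Take an integer $H>1/c_2$. By the Borel–Cantelli lemma, (18) holds almost surely at $n_j=j^H$ for all large $j$. Let $n_j\le n\le n_{j+1}$. For large $j$, any pair $(r,w)$ allowed in (16) at $n$ is allowed in (18) at both $n_j$ and $n_{j+1}$. Moreover, $N_{n,w}(r)$ increases with $n$, and $D_{n_{j+1},w}/D_{n_j,w}=1+O(n^{-1/H})$ uniformly in $w\le n/3$. This proves (16) for any $c<1/H$.

For (17), apply (16) with a slightly larger $\gamma$, and with $A$ so large that $C(r+n^{-A})-C(r-n^{-A})=O(n^{-3})$ uniformly in $r$. □

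**Remark 1.** The window can be dropped under an early return condition of the kind used in [2]. Suppose that Assumptions 1–3 hold, that $\nu>0$ exists, and that $P\{\rho(X_0,X_k)\le r\}\le Lr^\tau$ for all $k\ge1$ and $r>0$. If $\gamma<\gamma^*(\kappa,b)$ and $b+\gamma(1-\tau/\nu)_+<1$, then (17) also holds for $w=1$.

Indeed, let $Z_n(r)$ count the $r$-close pairs with lag less than $n^b$. Its mean is at most $n^{1+b}\min\{1,Lr^\tau\}$, which is $O(n^{2-c}C(r))$ uniformly over $C(r)\ge n^{-\gamma}$, for some $c>0$. The count increases with $n$ and $r$, and it never exceeds $n^{1+b}$. Only $O(\log n)$ dyadic radii $r\le1$ are relevant. Markov's inequality, (6) and the Borel–Cantelli lemma along $n=2^j$ now give $Z_n(r)=O(n^{2-c'}C(r))$ uniformly, almost surely, for some $c'>0$. Add this to $N_{n,\lceil n^b\rceil}(r)$.

We turn to least squares estimation, with the design of [8, 19]. Fix $0<s<1$. For $0<r\le s^3$, let

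$$m=\Big\lfloor\tfrac12\Big(1+\frac{\log r}{\log s}\Big)\Big\rfloor,\qquad r^{(k)}=rs^{1-k}\in[r,\sqrt r],\quad1\le k\le m.$$

Let $\hat\nu_{n,w}(r)$ be the least squares slope of $\log C_{n,w}(r^{(k)})$ on $\log r^{(k)}$, set to $0$ if one of the counts vanishes. Let $\nu(r)$ be the slope obtained with $C$ in place of $C_{n,w}$.

The slope is linear in the responses. Its weights $\pi_k$ satisfy $\sum\pi_k\log r^{(k)}=1$. The centered sum of squares of the $\log r^{(k)}$ is $(\log s)^2m(m^2-1)/12$, so $\sum|\pi_k|=O(1/|\log r|)$. It follows that $\nu(r)\to\nu$ as $r\to0$ whenever $\nu$ exists, which is Cutler's result [8]. It also follows that

$$|\hat\nu_{n,w}(r)-\nu(r)|\le\frac{O(1)}{|\log r|}\max_k\Big|\log\frac{C_{n,w}(r^{(k)})}{C(r^{(k)})}\Big|. \tag{19}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and suppose that $\nu$ exists. Let $0\le b<1$ and $n^b\le w=w_n\le n/3$. If $\theta>0$ and $\theta\nu<\gamma^*(\kappa,b)$, then*

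$$\sup_{n^{-\theta}\le r\le s^3}|\log r|\,|\hat\nu_{n,w}(r)-\nu(r)|=O(1)\quad\text{a.s.}$$

*Under Assumption 3, the bound improves to $O(n^{-c})$ for some $c>0$. In particular, $\hat\nu_{n,w}(r_n)\to\nu$ almost surely for any radii $r_n\to0$, random or not, with $r_n\ge n^{-\theta}$.*

*If $\nu>0$ and $0<\gamma<\gamma^*(\kappa,b)$, then the statistic*

$$\hat r_n=\inf\{r>0:C_{n,w}(r)\ge n^{-\gamma}\}$$

*satisfies $\hat r_n=n^{-\gamma/\nu+o(1)}$ and $\hat\nu_{n,w}(\hat r_n)\to\nu$ almost surely.*

**Proof.** Apply Theorem 3 with $A=\theta+1$ and an exponent in $(\theta\nu,\gamma^*)$. Almost surely, for large $n$ and all $r\ge n^{-\theta}$,

$$\tfrac12C(r/2)\le C_{n,w}(r)\le2C(2r).$$

By (6), $C_{n,w}(r)/C(r)$ is bounded above and away from zero. Now use (19), together with (17) when Assumption 3 holds.

For the last assertion, take $0<\theta'<\gamma/\nu<\theta<\gamma^*/\nu$. The bound just proved gives $C_{n,w}(n^{-\theta})<n^{-\gamma}<C_{n,w}(n^{-\theta'})$ for large $n$. Hence $n^{-\theta}\le\hat r_n\le n^{-\theta'}$, and both exponents can be taken arbitrarily close to $\gamma/\nu$. □

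The last theorem shows that the form of the mixing bound is irrelevant to consistency, but that some bound must be known. Part (b) uses a diagonal construction of the kind familiar from negative results for ergodic processes, such as [1].

**Theorem 5.** *(a) Given $d$, $s$ and an envelope, there are deterministic radii $r_n\to0$ such that $\hat\nu_{n,1}(r_n)\to\nu$ almost surely for every $X$ that has this envelope and a correlation dimension $\nu$.*

*(b) Let $\tilde\nu_n$ be any measurable functions of $X_0,\dots,X_{n-1}$. There is a measure-preserving map of a compact interval, observed through the identity, with a weak Bernoulli generator of at most three sets and a correlation dimension $\nu$, for which $\tilde\nu_n$ does not converge to $\nu$ in measure.*

**Proof.** (a) We claim that for $0<\theta<1$ there is $n(\theta)$, depending only on $\theta$, $d$ and the envelope, with the following property. For each $r\ge\theta$, with probability at least $1-\theta$,

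$$C(r-\theta)-\theta\le C_n(r)\le C(r+\theta)+\theta\quad\text{for all }n\ge n(\theta). \tag{20}$$

We use the maximal ergodic inequality: for stationary $g_i\ge0$,

$$P\Big\{\sup_nn^{-1}\sum_{i<n}g_i>t\Big\}\le Eg_0/t.$$

Put $\delta=\theta^2/32$ and $Y=Y^\delta$. Let $V_n(r)$ be the proportion of all $n^2$ ordered pairs that are $r$-close, so that $|V_n-C_n|\le1/n$. With probability at least $1-\theta/4$, for every $n$, at most $n\theta/8$ indices $i<n$ have $\rho(X_i,Y_i)>\delta$. Then

$$V_n^Y(r-2\delta)-\theta/4\le V_n(r)\le V_n^Y(r+2\delta)+\theta/4.$$

Apply Lemma 1 to the law of $Y_0$ at the radii $r\pm2\delta$, with $\varepsilon=\theta/8$. For each resulting map $z$, put $\xi_i=z(Y_i)-m_z$ and $g_i=\|l^{-1}\sum_{j<l}\xi_{i+j}\|$. Shifting the sum and using (4) give

$$\Big\|\frac1n\sum_{i<n}\xi_i\Big\|\le\frac1n\sum_{i<n}g_i+\frac{Kl}n,\qquad Eg_0^2\le\frac Kl\sum_{k<l}a_k(\delta),$$

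where $K$ depends only on $d$ and $\theta$. The last bound tends to zero as $l\to\infty$. Choose $l$ large and then $n(\theta)\ge 4/\theta$ large. By the maximal inequality and Lemma 1, with probability at least $1-\theta/2$ we have $|V_n^Y-C^Y|\le\theta/4$ at both radii for all $n\ge n(\theta)$. With (5), this proves (20).

Now let $\theta_j=s^{j(d+1)}$, and choose strictly increasing integers $n_j\ge n(\theta_j)$. Set $r_n=s^j$ for $n_j\le n<n_{j+1}$. Stage $j$ uses at most $j$ radii, and $\sum j\theta_j<\infty$. So almost surely (20) holds with $\theta=\theta_j$ at all these radii, for all large $j$.

Since $C(r)\ge cr^d$, we have $\theta_j=o(C(s^j/2))$; also $\theta_j=o(s^j)$. By (6), the logarithms in (19) are bounded. This proves (a).

(b) Let $H_j=[2^{-j},2^{1-j})$ for $j\ge1$, and let $F$ be the doubling map transported affinely to $H_1$. For $k\ge0$, let $E_k\subset H_1$ consist of the points whose binary digits, in this coordinate, begin with $k$ zeros followed by a one. It has length $2^{-k-2}$.

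Take integers $k_2<k_3<\cdots$ with $k_j\ge j$. Cut $H_j$ into intervals of the same length as $E_{k_j}$. Define $T$ as follows. A point $x\in E_{k_j}$ is translated through these intervals in turn, and is then sent to $F(x)$. On the rest of $H_1$, let $T=F$. This is a tower over $F$, and it preserves Lebesgue measure on $[0,1]$. Define $T_j$ in the same way using only $H_1,\dots,H_j$. It preserves normalized Lebesgue measure on $[2^{-j},1]$.

For each of these maps, the sets $E_k$ and the small intervals form a Markov partition with affine branches. Its itinerary is a stationary, irreducible, aperiodic Markov chain on a countable set, so $\beta_k\to0$ [5, Theorem 3.2]. Thus the coarser partition $\{E_0,\,H_1\setminus E_0,\,[0,\frac12)\}$ is weak Bernoulli.

This partition is also a generator. Its itinerary determines the first entrance time to $H_1$ and the binary digits of the entrance point. A point starting in $H_j$, $j\ge2$, enters in $E_{k_j-1}$, so these data determine $j$ and the starting point.

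Conjugate all the maps by $x\mapsto x^4$. The invariant density of $T_j$ is then bounded, so its correlation dimension is $1$. That of $T$ is $\frac14y^{-3/4}$, so (6) gives $C(r)\asymp r^{1/2}$ and $\nu=1/2$.

Suppose that $\tilde\nu_n$ is consistent for all these systems. Given $k_2,\dots,k_j$, choose $n_j\ge j$ such that $\tilde\nu_{n_j}>3/4$ with probability at least $3/4$ under $T_j$. Then choose $k_{j+1}$ so large that $n_j2^{-k_{j+1}}\le2^{-j}$.

The maps $T$ and $T_j$ agree on the domain of $T_j$, except on a set of normalized measure at most $2^{-k_{j+1}}$. Hence the laws of their orbits of length $n_j$ are within $2^{-j}+n_j2^{-k_{j+1}}\le2^{1-j}$ in total variation. So under $T$ we have $\tilde\nu_{n_j}>3/4$ with probability at least $3/4-2^{1-j}$. This contradicts $\nu=1/2$. □

## 5. Examples

**Example 1 (The Cantor and logistic maps).** These are the examples of [19]: $3x\bmod1$ with the Cantor measure, and $4x(1-x)$ with the arcsine law. Both have independent labels, exponentially shrinking cylinders and $\nu>0$. So Assumptions 1–3 hold for every $\kappa$.

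For the Cantor map, $|x-T^kx|<3^{-l}$ forces the first $l$ digits of the two points to agree. This has probability $2^{-l}$, so Remark 1 applies with $\tau=\nu$.

The logistic map is conjugate to the tent map $S$ by $x=\sin^2(\pi t/2)$, and $|x-x'|\ge|t-t'|^2$. The set $\{|t-S^kt|\le\sqrt r\}$ has length at most $4\sqrt r$. So Remark 1 applies with $\tau=1/2$ and $\nu=1$.

In both cases (17) holds with $w=1$ for every $\gamma<2$. By (19), the ordinary least squares estimator is strongly consistent with $r_n=n^{-\gamma/\nu}$ for every $0<\gamma<2$. The range in [19] is $\gamma<1/2$, with convergence in measure.

**Example 2 (Intermittent maps, and the first term of $\gamma^*$).** Fix $\kappa>0$, and put $t_j=(j+1)^{-1-\kappa}$ and $I_j=(t_{j+1},t_j]$ for $j\ge0$. The Gaspard–Wang map $G$ [15] sends $I_j$ affinely and increasingly onto $I_{j-1}$ for $j\ge1$, and $I_0$ onto $(0,1]$. It preserves the probability measure $\mu_0$ that is uniform on each $I_j$ with mass proportional to $t_j$. The density of $\mu_0$ is comparable to $x^{\nu-1}$, where $\nu=\kappa/(1+\kappa)$.

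Let $\mathcal S_\kappa$ be the class of conjugates $\phi\circ G\circ\phi^{-1}$, where $\phi$ is an absolutely continuous homeomorphism of $[0,1]$ with $\phi'(x)\asymp x$. Their invariant densities are comparable to $y^{\nu/2-1}$. By (6), $C(r)\asymp r^\nu$, so Assumption 3 holds.

*Assumptions 1 and 2.* The itinerary of $x$ up to its $J$th visit to $I_0$ locates $x$ in an interval of length at most $|I_0|^J$. Let $Y_0^\delta$ be the image under $\phi$ of the midpoint, with $J=O(\log(2/\delta))$, and let $Y_i^\delta=Y_0^\delta\circ G^i$.

Then $Y^\delta_0,\dots,Y^\delta_m$ are determined by the itinerary up to $\sigma$, the time of the $J$th visit to $I_0$ from time $m$ on. The first waiting time has tail $O(k^{-\kappa})$, and the later ones have tail $O(k^{-1-\kappa})$. Hence

$$P\{\sigma-m>k/2\}=O(J^{\kappa+2}k^{-\kappa}).$$

Given the itinerary up to $\sigma$, the point $G^{\sigma+1}x$ is uniform on $(0,1]$. The image of Lebesgue measure under $G^k$ is within $O(k^{-\kappa})$ of $\mu_0$ in total variation. This is Theorem 2 of [21], applied to the aperiodic tower with return time $j+1$ on $I_j$. Therefore $\beta_k(Y^\delta)=O(J^{\kappa+2}k^{-\kappa})$, which verifies both assumptions. The case $J=1$ shows that $I_0$ and its complement form a weak Bernoulli generator with $\beta_k=O(k^{-\kappa})$.

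*The lower bound.* Let $r_n=o(n^{-2})$, or equivalently $C(r_n)=o(n^{-2\kappa/(1+\kappa)})$. We show that **no statistics $\tilde C_n(X_0,\dots,X_{n-1})$ satisfy $\tilde C_n/C(r_n)\to1$ in measure for all systems in $\mathcal S_\kappa$.**

Choose $K_0$ such that $C(r)\le K_0r^\nu$ for $\phi(x)=x^2$. Choose $\Lambda\ge2$ such that $\mu_0([x,\Lambda x])^2\ge4K_0x^{2\nu}$ for all small $x$. Along a sparse subsequence $n_j$, put $x_j=\sqrt{r_{n_j}}$, so that the intervals $W_j=[x_j,2\Lambda x_j]$ are disjoint.

For $e\in\{0,1\}^{\mathbb N}$, let $\phi_e(x)=x^2$, except on those $W_j$ with $e_j=1$. There, let $\phi_e$ interpolate linearly between the values $x_j^2$, $2x_j^2$ and $(2\Lambda x_j)^2$ at $x_j$, $\Lambda x_j$ and $2\Lambda x_j$. Each $\phi_e$ defines a member of $\mathcal S_\kappa$, with correlation integral $C_e$.

If $e_j=1$, then $C_e(r_{n_j})\ge4K_0r_{n_j}^\nu$. If $e_j=0$, consider the effect of the other modifications on $C_e(r_{n_j})$. Those with larger index add at most $2\mu_0([0,2\Lambda x_{j+1}])$. Those with smaller index add at most $r_{n_j}$ times a constant depending only on $x_{j-1}$, since the densities are uniformly bounded away from the origin. As $\nu<1$, a sufficiently sparse subsequence gives $C_e(r_{n_j})\le2K_0r_{n_j}^\nu$.

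An orbit of $G$ can enter $[0,y]$ from outside only through $I_0$. So an orbit of length $n_j$ meets $W_j$ with probability at most $\mu_0([0,2\Lambda x_j])+2\Lambda n_jx_j$, which tends to zero. Off this event, the observations do not depend on $e_j$.

Let $P_j(e)$ be the probability that $|\tilde C_{n_j}/C_e(r_{n_j})-1|>1/4$. If $e$ and $e'$ differ only at $j$, then $P_j(e)+P_j(e')\ge1-o(1)$, uniformly. The average of $P_j(e)$ over fair coin tosses $e$ is thus at least $1/2-o(1)$. By dominated convergence, $P_j(e)$ cannot tend to zero for every $e$. This proves the claim.

**Example 3 (The second term of $\gamma^*$).** The second term in (3) is strictly the smaller one exactly when $\kappa>1$ and $b<1/(1+\kappa)$. In that case, use the sequence from the proof of Theorem 2 with $P\{L_0=l\}=c\,l^{-2-\kappa}$ for $l\ge2$ and a small $c>0$. By (14), $\beta_k(X)=O(k^{-\kappa})$. The marginal is uniform, so Assumptions 1–3 hold.

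Let $w=\lceil n^b\rceil$, and apply (15) with $g(l)=1\{2w\le l\le4w\}$. Here $EZ'\asymp nw^{-1-\kappa}\to\infty$. Each index counted by $Z''$ supplies at least $w^2/2$ coincident pairs of lag at least $w$. So, with probability bounded away from zero,

$$C_{n,w}(r)\ge c'n^{-1-b(\kappa-1)}\quad\text{for every }r>0,$$

for some $c'>0$. Hence (17) fails when $\gamma>1+b(\kappa-1)$. Together with Example 2, this shows that $\gamma^*(\kappa,b)$ cannot be increased in Theorem 3 for any $\kappa>0$ and $0\le b<1$.
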